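\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Short Proofs for Radial Clipping:\\
the Bias--Energy Envelope and Realization in Dimension Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping a random vector to a ball shifts its mean and changes its variance.
Litvinov found the sharp joint bound for these two quantities, called bias and
energy, and determined which normalized pairs occur. He also proved that, for
any integrable random vector in a Hilbert space, one random vector in $\R^3$
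has the same norm distribution and the same bias and energy at every threshold.

We give short, self-contained proofs of these results at full strength. The
sharp bound and the attainable set both follow from one tangent-line
inequality. The three-dimensional realization follows from one linear matrix
differential equation. This treats all distributions at once, with no
discretization, induction, or geometric case analysis.

We also show that dimension three is necessary, which Litvinov left open. For
centered vectors the optimal dimension is two.
\end{abstract}

\section{Introduction}

A common way to handle heavy-tailed observations is to shorten every vector
whose length exceeds a threshold. Litvinov~\cite{Lit} described exactly what
this does to the mean and the variance. The purpose of this paper is to obtain
his description by simpler arguments. No result of~\cite{Lit} is assumed. The
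ideas taken from that paper and from other sources are listed in
Section~\ref{sec:related}.

\subsection{Problem formulation}

For a threshold $\tau>0$, put
\[
C_\tau(x)=\min\{1,\tau/\norm{x}\}\,x,\qquad C_\tau(0)=0,
\]
so that $\norm{x-C_\tau(x)}=(\norm{x}-\tau)_+$ and
$\norm{C_\tau(x)}=\min\{\norm{x},\tau\}$. Throughout, $H$ is a nonzero real
Hilbert space. Random vectors are Bochner integrable and may be defined on any
probability space. The \emph{bias} and \emph{energy} of an $H$-valued random
vector $X$ are
\[
B_\tau(X)=\norm{\E[X-C_\tau(X)]},\qquad
W_\tau(X)=\E\norm{C_\tau(X)-\E C_\tau(X)}^2 .
\]
We use the variance identity
\begin{equation}\label{eq:var}
W_\tau(X)=\E\min\{\norm{X},\tau\}^2-\norm{\E C_\tau(X)}^2 .
\end{equation}

\subsection{One threshold}

Fix $\tau$ and $1\le p\le2$. How large can $\alpha B_\tau+\beta W_\tau/\tau$ be
relative to $\tau^{1-p}\E\norm{X}^p$, and which normalized pairs of energy and
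bias occur? The function $s^p$ lies above its tangents, and this answers the
first question. For $p>1$ it touches each tangent only once, and this answers
the second.

\subsection{All thresholds}

Now let $\tau$ vary. How many dimensions are needed to reproduce the law of
$\norm{X}$ and both functions $\tau\mapsto B_\tau(X)$ and
$\tau\mapsto W_\tau(X)$? That three suffice is the hardest theorem
of~\cite{Lit}, and its proof is our main simplification.

We order the outcomes by decreasing length. The required data are then encoded
in the Gram matrix of three moving vectors of $H$. A linear differential
equation produces three moving vectors of $\R^3$ with the same Gram matrix, and
their velocities define the new random vector.

\subsection{Organization of the paper}

Sections~\ref{sec:det} and~\ref{sec:stoch} prove the sharp bound for fixed and
for random vectors. Section~\ref{sec:geo} identifies the attainable set,
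constructs the realization in $\R^3$, and shows that the dimension is optimal.
Subsections~\ref{sec:all} and~\ref{sec:dim} can be read directly after this
introduction. Section~\ref{sec:related} discusses earlier work,
Section~\ref{sec:ai} concerns verification, and Section~\ref{sec:end}
concludes.

\section{The sharp constant for a fixed vector}\label{sec:det}

For $1<p\le2$ and $\alpha,\beta\ge0$, define
\[
c(p)=\frac{(p-1)^{p-1}}{p^p},\qquad
K_p(\alpha,\beta)=
\begin{cases}
\beta,&\alpha\le p\beta,\\[1mm]
c(p)\dfrac{\alpha^p}{(\alpha-\beta)^{p-1}},&\alpha>p\beta,
\end{cases}
\]
and let $K_1(\alpha,\beta)=\max\{\alpha,\beta\}$. For $1\le p\le2$ and $r$ in
the interval $J_p=\{r\ge1:(p-1)r\le p\}$, put
\[
a_r=pr^{p-1},\qquad b_r=r^{p-1}\bigl(p-(p-1)r\bigr)\ge0 .
\]

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For $r\in J_p$ and $s\ge0$,
\begin{equation}\label{eq:tangent}
a_r(s-1)_++b_r\min\{s,1\}^2\le s^p ,
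\end{equation}
with equality at $s=0$ and $s=r$. If $p>1$ and $r>1$, there are no other cases
of equality.
\end{lemma}

\begin{proof}
The tangent to the convex function $s^p$ at $r$ is $a_r(s-1)+b_r$. This
gives~\eqref{eq:tangent} for $s\ge1$, and in particular $b_r\le1$. For $s\le1$
it follows that $b_rs^2\le s^2\le s^p$. If $p>1$ and $r>1$, the tangent touches
the graph only at $r$, so also $b_r<1$. This gives the last assertion.
\end{proof}

\begin{theorem}[Deterministic envelope; {\cite[Theorems 2.1, 2.2]{Lit}}]
\label{thm:det}
Let $1\le p\le2$, $\tau>0$, and $\alpha,\beta\ge0$. In any nonzero real normed
space, the least $K$ such that
\begin{equation}\label{eq:det}
\boxed{\alpha\norm{x-C_\tau(x)}+\frac{\beta}{\tau}\norm{C_\tau(x)}^2
\le K\tau^{1-p}\norm{x}^p\quad\text{for all }x}
\end{equation}
is $K=K_p(\alpha,\beta)$.
\end{theorem}

\begin{proof}
Write $K=K_p(\alpha,\beta)$. With $s=\norm{x}/\tau$, the inequality reads
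$\alpha(s-1)_++\beta\min\{s,1\}^2\le Ks^p$.

If $p>1$ and $\alpha>p\beta$, take
$r=\frac{p(\alpha-\beta)}{(p-1)\alpha}\in J_p$. Then $\alpha=Ka_r$ and
$\beta=Kb_r$. The inequality is $K$ times~\eqref{eq:tangent}, with equality at
$s=r$.

Otherwise $\alpha\le Kp=Ka_1$ and $\beta\le K=Kb_1$, so~\eqref{eq:tangent}
applies with $r=1$. If $K=\beta$, equality holds at $s=1$. If not, then $p=1$
and $K=\alpha$, and the ratio of the two sides tends to $1$ as $s\to\infty$.
\end{proof}

Sharpness was witnessed by values $s\ge1$, so we have also shown that
\begin{equation}\label{eq:sup}
K_p(\alpha,\beta)=\sup_{r\ge1}\frac{\alpha(r-1)+\beta}{r^p}.
\end{equation}

\section{The sharp envelope for a random vector}\label{sec:stoch}

\begin{theorem}[Stochastic envelope; {\cite[Theorem 3.1, Proposition 3.2]{Lit}}]
\label{thm:stoch}
Let $1\le p\le2$, $\tau>0$, and $\alpha,\beta\ge0$. Every $X\in L^p(\Omega;H)$
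satisfies
\begin{equation}\label{eq:stoch}
\boxed{\alpha B_\tau(X)+\frac{\beta}{\tau}W_\tau(X)
\le K_p(\alpha,\beta)\,\tau^{1-p}\,\E\norm{X}^p,}
\end{equation}
and no smaller constant works for all $X$.
\end{theorem}

\begin{proof}
Integrate~\eqref{eq:det} and use
\begin{equation}\label{eq:jensen}
B_\tau(X)\le\E\norm{X-C_\tau(X)},\qquad W_\tau(X)\le\E\norm{C_\tau(X)}^2 .
\end{equation}
For sharpness, fix a unit vector $e$, a radius $r\ge1$, and $0<q\le1$. Let
$X_{q,r}$ be $r\tau e$ with probability $q$ and $0$ otherwise. Then
\begin{equation}\label{eq:two}
B_\tau(X_{q,r})=q(r-1)\tau,\quad W_\tau(X_{q,r})=q(1-q)\tau^2,\quad
\E\norm{X_{q,r}}^p=qr^p\tau^p .
\end{equation}
Any valid constant is therefore at least $(\alpha(r-1)+\beta(1-q))/r^p$. Let
$q\downarrow0$ and use~\eqref{eq:sup}.
\end{proof}

\noindent\textit{Remark (conditional form).}
Let $\mathcal G$ be a sub-$\sigma$-algebra and let $\tau$ be a
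$\mathcal G$-measurable threshold with values in $(0,\infty)$.
Then~\eqref{eq:stoch} holds almost surely with every expectation conditioned on
$\mathcal G$. Indeed, on each event $\{1/n\le\tau\le n\}\in\mathcal G$ all terms
of~\eqref{eq:det} are integrable and the conditional version
of~\eqref{eq:jensen} applies. These events cover $\Omega$.

\section{Geometry and realization of the attainable pairs}\label{sec:geo}

\subsection{Coordinates}

For $0<\E\norm{X}^p<\infty$, set
\[
V_p(X)=\frac{\tau^{p-2}W_\tau(X)}{\E\norm{X}^p},\qquad
D_p(X)=\frac{\tau^{p-1}B_\tau(X)}{\E\norm{X}^p},
\]
and let $\mathcal A_p$ be the set of all pairs $(V_p(X),D_p(X))$. Replacing $X$
by $X/\tau$ shows that we may take $\tau=1$ when computing $\mathcal A_p$.

Put $\delta(r)=(r-1)/r^p$. By~\eqref{eq:two}, the vector $X_{q,r}$ gives the
pair $((1-q)r^{-p},\delta(r))$. Hence
\begin{equation}\label{eq:segments}
[0,r^{-p})\times\{\delta(r)\}\subset\mathcal A_p\qquad(r\ge1).
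\end{equation}
For $p>1$, these segments turn out to contain every attainable pair except
$(1,0)$.

\subsection{The attainable set}

For $1<p\le2$, let $v_p=((p-1)/p)^p$. Define $F_p(v)=c(p)$ on $[0,v_p]$ and
$F_p(v)=v^{(p-1)/p}-v$ on $[v_p,1]$. The concave function $v^{(p-1)/p}-v$ takes
its maximum $c(p)$ at $v_p$. Thus $F_p$ is concave, and
\[
S_p=\{(v,d):0\le v\le1,\ 0\le d\le F_p(v)\}
\]
is closed and convex. Also let $S_1=\{(v,d):v,d\ge0,\ v+d\le1\}$.

\begin{theorem}[Attainable pairs;
{\cite[Theorem 4.1, Remark 4.2, Corollary 4.4]{Lit}}]\label{thm:set}
We have
\[
\mathcal A_p=S_p\setminus\{(v,F_p(v)):v_p\le v<1\}\quad(1<p\le2),
\qquad
\mathcal A_1=S_1\setminus\{(0,1)\}.
\]
In particular, $S_p$ is both the closure and the closed convex hull of
$\mathcal A_p$. Each attainable pair comes from a real random variable with at
most two values.
\end{theorem}

\begin{proof}
\textit{1. The case $p>1$.}
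On $J_p=[1,p/(p-1)]$ the function $\delta$ increases strictly from $0$ to
$c(p)$, and $F_p(r^{-p})=\delta(r)$. So the section of $S_p$ at height
$\delta(r)$ is $[0,r^{-p}]$, and the deleted arc consists of the right
endpoints with $r>1$. All other points are attained, by~\eqref{eq:segments}
and, for $(1,0)$, by the uniform law on $\{e,-e\}$.

Conversely, let $X$ give the pair $(v,d)$. By~\eqref{eq:jensen}
and~\eqref{eq:tangent},
\begin{equation}\label{eq:chain}
a_rd+b_rv\le
\frac{\E\bigl[a_r(\norm{X}-1)_++b_r\min\{\norm{X},1\}^2\bigr]}{\E\norm{X}^p}
\le1\qquad(r\in J_p).
\end{equation}
At $r=p/(p-1)$ this says $d\le c(p)$, so we can choose $r\in J_p$ with
$d=\delta(r)$. If $r=1$, then~\eqref{eq:chain} gives $v\le1$, as required.

Let $r>1$, and suppose that $v\ge r^{-p}$. Since $a_r\delta(r)+b_rr^{-p}=1$,
equality holds throughout~\eqref{eq:chain}. By Lemma~\ref{lem:tangent},
$\norm{X}\in\{0,r\}$ almost surely, so $X=rC_1(X)$. With $q=\PP(X\ne0)$, we get
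\[
d=\frac{(r-1)\norm{\E C_1(X)}}{qr^p},\qquad
v=\frac{q-\norm{\E C_1(X)}^2}{qr^p}.
\]
Now $d>0$ forces $v<r^{-p}$, a contradiction.

\textit{2. The case $p=1$.}
Theorem~\ref{thm:stoch} gives $v+d\le1$. Moreover $d<1$, because
$\E(\norm{X}-1)_+<\E\norm{X}$. The segments~\eqref{eq:segments} cover the
points with $v+d<1$. The uniform law on $\{(2r-1)e,-e\}$, with $r\ge1$, gives
the remaining points $(1/r,1-1/r)$.

Every law used for attainment has at most two atoms and lies on the line
$\R e$.
\end{proof}

\begin{corollary}[Weights of any sign; {\cite[Corollary 4.3]{Lit}}]
For $1\le p\le2$ and $\alpha,\beta\in\R$, the supremum of $\beta v+\alpha d$
over $\mathcal A_p$ is $K_p(\alpha_+,\beta_+)$.
\end{corollary}

\begin{proof}
We may take the supremum over $S_p$. A point stays in $S_p$ when either
coordinate is replaced by zero, so a negative weight may be replaced by zero.
Now apply Theorem~\ref{thm:stoch}.
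\end{proof}

\subsection{One realization for all thresholds}\label{sec:all}

\begin{theorem}[Realization in $\R^3$; {\cite[Theorem 4.5]{Lit}}]
\label{thm:three}
For every $X\in L^1(\Omega;H)$ there is an $\R^3$-valued random vector $Z$,
possibly on another probability space, such that $\norm{Z}$ has the law of
$\norm{X}$ and
\[
\boxed{B_\tau(Z)=B_\tau(X),\qquad W_\tau(Z)=W_\tau(X)
\qquad\text{for all }\tau>0.}
\]
\end{theorem}

We need two textbook facts.
\begin{itemize}
\item A finite-dimensional linear differential equation on $[0,1]$ with
integrable coefficients has exactly one absolutely continuous solution for each
initial value \cite[Appendix~C]{Son}. The equation is understood to hold almost
everywhere.
\item The closed unit ball of $L^\infty((0,1);\R^k)$, the dual of the separable
space $L^1((0,1);\R^k)$, is weak-$*$ sequentially compact (Banach--Alaoglu).
\end{itemize}
Below, $\R^k$ is Euclidean, a star denotes the adjoint, and $uf^*$ is the
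linear map $\xi\mapsto\langle f,\xi\rangle u$.

\begin{lemma}[Copying a Gram matrix]\label{lem:gram}
Let $f\in L^1((0,1);\R^k)$, let $u\colon(0,1)\to H$ be strongly measurable with
$\norm{u}\le1$, and let $L_0\colon\R^k\to H$ be linear. There is a measurable
$w\colon(0,1)\to\R^k$ with $\norm{w}\le1$ such that the linear maps
\[
L(t)=L_0+\int_0^t uf^*\,ds,\qquad
N(t)=(L_0^*L_0)^{1/2}+\int_0^t wf^*\,ds
\]
satisfy $\norm{N(t)\xi}=\norm{L(t)\xi}$ for all $t\in[0,1]$ and $\xi\in\R^k$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, define the following functions of $t$:
\[
G=L^*L+\varepsilon I,\qquad y=G^{-1}L^*u,\qquad A=yf^* .
\]
Since $L$ is bounded and $\norm{G^{-1}}\le1/\varepsilon$, the vector $y$ is
bounded and the $k\times k$ matrix $A$ is integrable. The matrix $G$ is
absolutely continuous, and $L^*L'=L^*uf^*=GA$. Therefore
\begin{equation}\label{eq:lyap}
G'=GA+A^*G .
\end{equation}
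Let $N_\varepsilon$ solve
\[
N_\varepsilon'=N_\varepsilon A,\qquad N_\varepsilon(0)=G(0)^{1/2}.
\]
Then $N_\varepsilon^*N_\varepsilon$ solves the same linear
equation~\eqref{eq:lyap} as $G$, with the same initial value. By uniqueness,
\begin{equation}\label{eq:gram}
N_\varepsilon^*N_\varepsilon=G=L^*L+\varepsilon I\quad\text{on }[0,1].
\end{equation}
Put $w_\varepsilon=N_\varepsilon y$, so that
$N_\varepsilon'=w_\varepsilon f^*$. By~\eqref{eq:gram},
\[
\norm{w_\varepsilon}^2=\langle y,Gy\rangle=\langle Ly,u\rangle
\le\norm{Ly}\le\norm{N_\varepsilon y}=\norm{w_\varepsilon},
\]
and hence $\norm{w_\varepsilon}\le1$.

Along some sequence $\varepsilon\downarrow0$, the functions $w_\varepsilon$
converge weak-$*$ to a function $w$ with $\norm{w}\le1$. Since $f$ is
integrable, for every $t$ we have
\[
N_\varepsilon(t)=(L_0^*L_0+\varepsilon I)^{1/2}+\int_0^t w_\varepsilon f^*\,ds
\longrightarrow N(t).
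\]
Passing to the limit in~\eqref{eq:gram} gives $N^*N=L^*L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Set $C_0=0$ and $R_X(\tau)=\E[X-C_\tau(X)]$ for $\tau\ge0$. In particular,
$R_X(0)=\E X$.

\textit{1. Ordering by length.}
Let $t_\tau=\PP(\norm{X}>\tau)$, and let $\rho(t)=\inf\{\tau\ge0:t_\tau\le t\}$
for $0<t<1$. Right continuity of $\tau\mapsto t_\tau$ gives
$\{\rho>\tau\}=(0,t_\tau)$. Thus, under Lebesgue measure, $\rho$ has the law of
$\norm{X}$ and is integrable.

Write $\E[X/\norm{X}\mid\norm{X}]=h(\norm{X})$ with $\norm{h}\le1$, reading
$X/\norm{X}$ as $0$ when $X=0$, and put $u=h\circ\rho$. Conditioning on
$\norm{X}$ gives
\begin{equation}\label{eq:RX}
R_X(\tau)=\E\bigl[(\norm{X}-\tau)_+\,h(\norm{X})\bigr]
=\int_0^{t_\tau}(\rho-\tau)\,u\,ds\qquad(\tau\ge0).
\end{equation}

\textit{2. Definition of $Z$.}
Apply Lemma~\ref{lem:gram} with $k=3$, $f=(\rho,1,0)$, and
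$L_0\xi=\xi_3\,\E X$ to obtain $w$. Note that $N(0)\xi=\xi_3m$, where
$m=(0,0,\norm{\E X})$.

Let $T$ be uniform on $(0,1)$. Given $T$, let
$\Theta=\pm w(T)/\norm{w(T)}$ with probabilities $(1\pm\norm{w(T)})/2$, using
$\pm(1,0,0)$ when $w(T)=0$. Then $\norm{\Theta}=1$ and
$\E[\Theta\mid T]=w(T)$. Put
\[
Z=\rho(T)\,\Theta .
\]
Its norm $\rho(T)$ has the law of $\norm{X}$, and
\begin{equation}\label{eq:RZ}
R_Z(\tau)=\E\bigl[(\rho(T)-\tau)_+\,\Theta\bigr]
=\int_0^{t_\tau}(\rho-\tau)\,w\,ds\qquad(\tau\ge0).
\end{equation}

\textit{3. Bias and energy.}
Take $t=t_\tau$ and $\xi=(1,-\tau,-\lambda)$ in the lemma.
By~\eqref{eq:RX} and~\eqref{eq:RZ},
\[
\norm{R_Z(\tau)-\lambda m}=\norm{R_X(\tau)-\lambda\,\E X}
\qquad(\tau\ge0,\ \lambda\in\R).
\]
The choice $\lambda=0$ gives equality of the biases. The choice $\lambda=1$,
$\tau=0$ gives $\E Z=m$. The choice $\lambda=1$, $\tau>0$ then gives
$\norm{\E C_\tau(Z)}=\norm{\E C_\tau(X)}$. By~\eqref{eq:var}, the energies are
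equal too.
\end{proof}

\noindent\textit{Comment and intuition.}
The Gram matrix $L^*L$ responds to the direction $u$ only through the three
numbers $L^*u$. So only the projection of $u$ onto the range of $L$ matters.
This range has dimension at most three, and the projection is no longer than
$u$. The vector $y$ lists regularized coordinates of the projection, and
$N_\varepsilon y$ is the vector of $\R^3$ with the same coordinates. The term
$\varepsilon I$ handles every degenerate position of the three vectors at once.

\subsection{Optimality of the dimension}\label{sec:dim}

\begin{proposition}[Three dimensions are needed]\label{prop:dim}
In Theorem~\ref{thm:three}, $\R^3$ cannot be replaced by $\R^2$. Under the
extra assumption $\E X=0$, it can be replaced by $\R^2$ but not by $\R$.
\end{proposition}

\begin{proof}
\textit{1. General vectors.}
Let $X$ be uniform on $\{e_1,2e_2,3e_3\}\subset\R^3$. Let $Z$ be a random vector
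in a Euclidean space with the same norm law, bias, and energy.
By~\eqref{eq:var}, for all $\tau>0$,
\[
\norm{R_Z(\tau)}=\norm{R_X(\tau)},\qquad
\norm{R_Z(0)-R_Z(\tau)}=\norm{R_X(0)-R_X(\tau)} .
\]
At $\tau=3$ both residuals vanish, so also $\norm{R_Z(0)}=\norm{R_X(0)}$.

Neither $\norm{X}$ nor $\norm{Z}$ has mass in $(1,2)$, so $R_X$ and $R_Z$ are
affine on $[1,2]$. The first equality at $\tau=3/2$ therefore gives
\[
\norm{R_Z(1)+R_Z(2)}=\norm{R_X(1)+R_X(2)}.
\]
By polarization, $R_Z(0),R_Z(1),R_Z(2)$ have the same Gram matrix as
\[
R_X(0)=\tfrac13(1,2,3),\qquad R_X(1)=\tfrac13(0,1,2),\qquad
R_X(2)=\tfrac13(0,0,1).
\]
They are thus linearly independent and cannot lie in $\R^2$.

\textit{2. Centered vectors.}
If $\E X=0$, repeat the proof of Theorem~\ref{thm:three} with $k=2$,
$f=(\rho,1)$, and $L_0=0$. This gives $Z$ in $\R^2$ with the right norm law and
$\norm{R_Z(\tau)}=\norm{R_X(\tau)}$ for all $\tau\ge0$. In particular $\E Z=0$.
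Hence $\E C_\tau(Z)=-R_Z(\tau)$ and $\E C_\tau(X)=-R_X(\tau)$, and the energies
agree by~\eqref{eq:var}.

Finally, let $n=-\frac15(3,4)$ and let $X$ be uniform on
$\{3e_1,4e_2,5n\}\subset\R^2$, so that $\E X=0$. For any realization $Z$, both
$R_X$ and $R_Z$ are affine on $[3,4]$. As above, the biases at $3$, $7/2$, and
$4$ determine the Gram matrix of $R_Z(3),R_Z(4)$. It is nonsingular, because
$R_X(3)=\frac13(e_2+2n)$ and $R_X(4)=\frac13n$ are linearly independent.
\end{proof}

\section{Related work and motivation}\label{sec:related}

Theorems~\ref{thm:det}, \ref{thm:stoch}, \ref{thm:set}, and~\ref{thm:three},
together with the conditional form and the formula for signed weights, are due
to Litvinov~\cite{Lit}. His proofs are the only earlier ones known to us. We
keep his two-point examples and his passage from a fixed vector to a random
one. In Theorem~\ref{thm:three} we keep two more of his ideas: tracking the
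distances of the mean residual from $0$ and from $\E X$, and realizing a mean
direction by two opposite atoms.

The original proof of Theorem~\ref{thm:three} first assumes that $\norm{X}$
takes finitely many values. It builds a polygonal path in $\R^3$ vertex by
vertex, with cases and subcases according to the affine rank of the earlier
vertices. It then bounds the jumps of the derivative in each case and recovers
a law from those jumps. General laws are reached by discretization, Prokhorov's
theorem, and tail estimates. Here Lemma~\ref{lem:gram} replaces all of this.
One compactness step remains, but the norm distribution stays fixed during it,
and the quantities passed to the limit are plain integrals of $w_\varepsilon$.

For Theorem~\ref{thm:set}, the argument in~\cite{Lit} computes the convex hull
from its support function. It then excludes the arc using a second pointwise
inequality and the equality case of H\"older's inequality. Here both steps are
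read off from~\eqref{eq:tangent}. Majorizing the integrand and locating
extremal laws at the contact points is the classical method for moment problems
of Scarf's type; see Scarf~\cite{Sca} and, for heavy tails, Kleer,
van Leeuwaarden, and Verseveldt~\cite{KLV}. The original proofs of
Theorems~\ref{thm:det} and~\ref{thm:stoch} were already short. The advantage of
the tangent form is that it also yields the attainable set.

Lifting a curve of positive definite matrices to a curve of factors by a linear
differential equation is standard in Bures--Wasserstein geometry; see Bhatia,
Jain, and Lim~\cite{BJL} and Abdelgalil and Georgiou~\cite[Proposition~3]{AG}.
Those lifts use a symmetric coefficient. Lemma~\ref{lem:gram} adapts the device
by using the coefficient $yf^*$, of rank at most one. This keeps the velocity
in the form $wf^*$ with $\norm{w}\le1$, which is what allows it to come from a
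random vector with the prescribed norm.

The lemma is also close in spirit to the reduction of Hilbert-space martingales
to two dimensions by Kallenberg and Sztencel~\cite{KS}; see Kwapie\'n and
Woyczy\'nski~\cite[Proposition~5.8.3]{KW} for discrete time. That reduction is
not used here.

\section{Verification and use of AI}\label{sec:ai}

This paper was written by an AI model. Litvinov reports a Lean~4 formalization
of his numbered results. The proofs given here, including that of
Proposition~\ref{prop:dim}, have not been machine-checked.

\section{Conclusion}

At one threshold, the sharp envelope and the attainable set follow from a
tangent to $s^p$. Across all thresholds, bias and energy are determined by the
norm distribution and a moving $3\times3$ Gram matrix, which a linear equation
reproduces in $\R^3$. This matrix can be nonsingular, so three dimensions are
also necessary.

The realization is obtained through a weak-$*$ limit, so we do not give a closed
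formula for it. The stochastic arguments rely on the inner product, and we make
no claim about random vectors in general normed spaces.

\end{document}
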